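\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\qed\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\title{Optimal constants for one-way message compression\\ with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M-X-Y$ be a Markov chain on finite sets. Alice holds $X$, Bob holds $Y$, and they share randomness. After one fixed-length message from Alice, Bob must produce a sample of $M$, with error at most $\eps$ in total variation for the joint distribution. Anshu, Jain and Warsi characterized the cost of this task up to a shift of order $\delta$ in the error and $3\log\frac1\delta$ bits.

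We compare the cost with a linear programming lower bound at the same error. For every instance the gap, averaged over $\eps\in(0,1)$, is at most $(1+\gamma)\log_2 e<2.28$ bits, where $\gamma$ is Euler's constant. This constant is optimal. At a fixed $\eps$ the gap can be unbounded, and if an extra error $\delta$ is allowed, the worst-case overhead for instances of large cost is exactly $\log\frac{1-\eps-\delta}{\delta}$. Both results come from a formula for the smallest success probability compatible with the values of the linear program, which we prove exact in the limit of large cost. We also determine the cost of $n$ independent copies of any instance, at fixed error, up to $O(1)$ bits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In message compression, Alice wants Bob to obtain a random message $M$ whose distribution is determined by her input $X$, and Bob may use a correlated input $Y$ of his own. The problem arose in work on direct sum questions in communication complexity \cite{JRS03,HJMR10,BR11}. For $M=X$ it is source coding with side information at the decoder \cite{SW73}. For constant $Y$ it is channel simulation \cite{BSST02} under a known input distribution.

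Anshu, Jain and Warsi \cite{AJW17} studied the least number of bits $\Opt^\eps$ that a one-way protocol with error $\eps$ must send. Their characterization uses the information spectrum quantity
$$\BR^\eps:=\inf_{q}\ \inf\big\{c:\ \Pr\{p(M|X)>2^c q(M|Y)\}\le\eps\big\},$$
where $q$ ranges over conditional distributions. Their converse and their analysis of the protocol of Braverman and Rao \cite{BR11} give, up to rounding,\footnote{These are items 1--3 of \cite[Theorem 10]{AJW17}. Theorem 1 of that paper states them with $q=p_{M|Y}$, but the converse needs the infimum. If $M=X$ is a bit with $\Pr\{X=1\}=2\eps$, $Y$ is constant and $\delta=1/4$, then for small $\eps$ the choice $q=p_{M|Y}$ would give the lower bound $\log\frac1{2\eps}-2$, although one bit suffices.}
\begin{equation}
\label{eq:ajw}
\Opt^{\eps}\ge \BR^{\eps/(1-\delta)}-\log\frac1\delta,\qquad \Opt^{\eps+3\delta}\le \BR^\eps+2\log\frac1\delta .
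\end{equation}
These bounds refer to different errors, and the additive terms diverge as the errors are brought together.

Later work improved the protocol and treated neighbouring tasks. Anshu and Yao \cite{AY18} considered two senders. The Poisson matching lemma of Li and Anantharam \cite{LA21}, applied as in their treatment of Wyner--Ziv coding, gives for every $q$ a protocol with $K$ messages and error at most
\begin{equation}
\label{eq:pml}
\E\left[\frac{p(M|X)}{p(M|X)+Kq(M|Y)}\right].
\end{equation}
More is known without side information. For channel simulation with worst-case input, Cao, Ramakrishnan, Berta and Tomamichel \cite{CRBT24} showed that a linear programming converse is tight up to a shift $\delta$ in the error and $\log\log\frac1\delta$ bits. Oufkir, Fawzi and Berta \cite{OFB24} showed that it determines the success probability within the optimal factor $1-1/e$. For exact variable-length simulation, Flamich, Hill, Alajaji and Linder \cite{FHAL26} characterized the rate within $\log e$ bits, and Li \cite{Li26} found the optimal constant term in the bound by mutual information.

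We find the optimal constants for the fixed-length problem with side information. Two techniques are used.

\begin{itemize}
\item \textit{Decoding by rank.} As in \cite{BR11,AJW17}, we regard a sample of $M$ as a uniform point under the graph of $p(\cdot|X)$. Bob ranks all points by their posterior probability of lying under this graph. Without side information, this posterior is the width function of \cite{FHAL26}, up to scaling. The distribution function of the rank of Alice's point is exactly the value of the linear program. We combine the ranks with a Poisson process carrying random hash values, a device taken from \cite{LE18,LA21}.

\item \textit{Linearization of decoders.} To prove optimality we must exclude every protocol, including those in which Alice never selects a sample and Bob's output depends on $Y$ in an arbitrary way. We let $X$ be a random set, as in the lower bounds of \cite{BGHKRS16,Li26}, and give Bob weak independent evidence about each element. We show that the chance that any decoder outputs a member of $X$ is controlled, up to a small error in $L^2$, by a single element of $X$. This reduces an arbitrary protocol to an ordering and a colouring of the elements, which can then be optimized.
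\end{itemize}

\subsection*{Our results}

We keep the name that the task has in \cite{AJW17}.

\step{Task 1: One-way message compression with side information.} An \emph{instance} is a distribution $p_{XYM}$ on finite sets satisfying $M-X-Y$. Alice receives $X$ and Bob receives $Y$. They have unlimited shared randomness, independent of their inputs. Alice sends one of $K$ possible messages, and Bob outputs $\hat M$. We write
$$\Succ(K):=\max\Big(1-\tfrac12\|p_{XYM}-p_{XY\hat M}\|_1\Big),\qquad \Opt^\eps:=\log\min\{K\in\mathbb N:\Succ(K)\ge1-\eps\},$$
where the maximum is over protocols. The cost in whole bits is $\lceil\Opt^\eps\rceil$.
\medskip

For real $r>0$, consider the linear program
\begin{equation}
\label{eq:lp}
s(r):=\max\Big\{\E\sum_{m}\min\{p(m|X),\,b(m,Y)\}\ :\ b\ge0,\ \sum_m b(m,y)\le r\text{ for all }y\Big\},
\end{equation}
and set $\LP^\eps:=\log\min\{K\in\mathbb N:s(K)\ge1-\eps\}$. This is the counterpart for Task 1 of the converse in \cite{CRBT24}.

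A \emph{profile} is a nonincreasing probability density $f$ on $(0,\infty)$ that takes finitely many values. Its \emph{height} is its largest value. For real $K,u>0$, define
\begin{equation}
\label{eq:SB}
S_f(K):=\int_0^K f(r)\,dr,\qquad v_f(u):=\int_0^\infty\ln_+\frac{f(r)}u\,dr,\qquad B_f(K):=K\int_0^\infty\big(1-e^{-v_f(u)/K}\big)\,du,
\end{equation}
where $\ln_+z=\max\{\ln z,0\}$. Every instance has a profile $f$ with $s=S_f$ (Fact~\ref{fact:profile}), which we call the profile of the instance.

\begin{theorem}[Achievability and converse for Task 1]
\label{thm:main}
For every instance with profile $f$ and every $K\in\mathbb N$,
$$B_f(K)\le\Succ(K)\le S_f(K).$$
\end{theorem}

\begin{theorem}[Optimality of both bounds]
\label{thm:tight}
Let $f$ be a profile of height $a\le1/2$, and let $\eta>0$.
\begin{enumerate}
\item There is an instance with $\sup_{r>0}|s(r)-S_f(r)|\le\eta$ such that, for all $K\in\mathbb N$,
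$$B_f(K)-\eta\le\Succ(K)\le B_f(K)+4a\sqrt K+\eta .$$
\item There is an instance with $\Succ(K)=s(K)=S_f(K)$ for all $K\in\mathbb N$.
\end{enumerate}
\end{theorem}

The term $4a\sqrt K$ vanishes in the limit of large cost. For any profile $f$, the dilation $f_L(r):=f(r/L)/L$ satisfies
\begin{equation}
\label{eq:scale}
S_{f_L}(\kappa L)=S_f(\kappa),\qquad B_{f_L}(\kappa L)=B_f(\kappa),
\end{equation}
and at $K=\kappa L$ the term is $O(L^{-1/2})$. In this limit, for every shape of the profile, $B_f$ and $S_f$ are the exact extremes of the optimal success probability.

\subsection*{Applications of our results}

The first application compares the cost and the converse at the same error.

\begin{theorem}[Optimal average gap]
\label{thm:gap}
For every instance, $\Opt^\eps\ge\LP^\eps$ for all $\eps\in(0,1)$, and
$$\int_0^1\big(\Opt^\eps-\LP^\eps\big)\,d\eps\le(1+\gamma)\log e=2.275\ldots,$$
where $\gamma$ is Euler's constant. The supremum of the integral over all instances equals $(1+\gamma)\log e$.
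\end{theorem}

The second gives the sharp form of the achievability bound in \eqref{eq:ajw}.

\begin{theorem}[Optimal overhead and optimal ratio]
\label{thm:overhead}
Let $\eps,\delta>0$ with $\eps+\delta<1$, and let $Q^\eps$ denote either $\LP^\eps$ or $\BR^\eps$. Every instance satisfies
\begin{equation}
\label{eq:overhead}
\Opt^{\eps+\delta}\le\log\left\lceil\frac{1-\eps-\delta}{\delta}\,2^{Q^\eps}\right\rceil
\qquad\text{and}\qquad \Succ(K)\ge\frac12\,s(K)\quad\text{for all }K\in\mathbb N .
\end{equation}
For every $0<\kappa<(1-\eps-\delta)/\delta$ there are instances of arbitrarily large cost with $\Opt^{\eps+\delta}>Q^\eps+\log\kappa$. The factor $1/2$ cannot be replaced by a larger constant.
\end{theorem}

Some comments help to place these statements.
\begin{itemize}
\item Together with Fact~\ref{fact:br}, Theorems~\ref{thm:gap} and~\ref{thm:overhead} imply both bounds in \eqref{eq:ajw}.
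\item By Theorem~\ref{thm:gap}, the linear program is within $t$ bits of the cost outside a set of errors of measure at most $2.28/t$, whatever the alphabet sizes. An exceptional set is necessary: letting $\delta\to0$ in Theorem~\ref{thm:overhead} shows that the gap at any fixed $\eps$ is unbounded over instances.
\item The inequality $\Succ\le s$ is the usual meta-converse argument, and the two inequalities in \eqref{eq:overhead} can also be derived from \eqref{eq:pml}. What Theorem~\ref{thm:overhead} adds is that no protocol improves them. In particular, the factor $1-1/e$ of \cite{OFB24} does not extend to receivers with side information.
\end{itemize}

\subsection*{Asymptotic and i.i.d. properties}

Let $\imath:=\log\frac{p(M|X)}{p(M|Y)}$. Its mean is $I:=\mathrm I(X:M\,|\,Y)$, and we denote its variance by $V$. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}[Cost of independent copies]
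\label{cor:iid}
Fix an instance and $\eps\in(0,1)$. Let $\theta=1/2$ if $\imath$ is almost surely a function of $(M,Y)$ but not of $Y$ alone, and let $\theta=0$ otherwise. The cost of $n$ independent copies of the instance is
$$\Opt^\eps=nI+\sqrt{nV}\,\Phi^{-1}(1-\eps)-\theta\log n+O(1).$$
\end{corollary}

The bounds \eqref{eq:ajw} give this expansion with remainder $O(\log n)$. For lossless coding with side information, the term $-\frac12\log n$ appears in the work of Chen, Effros and Kostina \cite{CEK20}. For symmetric channels without side information, Lungu, Wagner and Kontoyiannis \cite{LWK26} found the dichotomy between singular and nonsingular channels, with remainder $O(\log\log n)$.

\subsection*{Organization}
Section~\ref{sec:prelim} defines the rank and collects the facts we need. Section~\ref{sec:proofs} proves the bounds that hold for all instances, and Corollary~\ref{cor:iid}. Section~\ref{sec:opt} proves Theorem~\ref{thm:tight} and the optimality of the constants. Two of the facts are proved in Appendix~\ref{sec:deferred}.

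\section{Preliminaries}
\label{sec:prelim}

We write $\log$ for the binary logarithm, $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Inputs of probability zero are discarded. The Lebesgue measure of a set $A$ is $|A|$. Throughout, $U$ is uniform on $(0,1)$ and $Z$ is exponential with mean one, independent of each other and of everything else. Thus $\E\ln U=-1$, $\E\ln Z=-\gamma$ and $\E[UZ]=1/2$.

For a profile $f$, put $w_f(u):=|\{r:f(r)>u\}|$. Fubini's theorem gives, for $u>0$,
\begin{equation}
\label{eq:area}
v_f(u)=\big|\{(r,\tau)\in(0,\infty)^2: f(r)e^{-\tau}\ge u\}\big|=\int_0^\infty w_f(ue^\tau)\,d\tau,
\qquad \int_0^\infty w_f=\int_0^\infty v_f=1 .
\end{equation}

\begin{definition}[Rank]
\label{def:rank}
Let $\cM$ be the alphabet of $M$. Give $\Omega:=\cM\times(0,1]$ the product $\mu$ of counting measure and Lebesgue measure, and define
$$\cA_x:=\{(m,t)\in\Omega:t\le p(m|x)\},\qquad \pi_y(\omega):=\Pr\{\omega\in\cA_X\mid Y=y\}.$$
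Cut $\Omega$ into finitely many intervals on which $\pi_y$ is constant, and lay them end to end in nonincreasing order of $\pi_y$. This defines a measure preserving bijection $r_y$ from $\Omega$ to $(0,\mu(\Omega)]$. The \emph{rank} is $G:=r_Y(\omega)$, where $\omega$ is uniform on $\cA_X$ given $(X,Y)$.
\end{definition}

Note that $\mu(\cA_x)=1$. Since $M-X-Y$, the triple formed by $X$, $Y$ and the first coordinate of $\omega$ has distribution $p_{XYM}$.

\begin{fact}
\label{fact:profile}
The density $f$ of $G$ is a profile, and $s(r)=\Pr\{G\le r\}=S_f(r)$ for all $r>0$.
\end{fact}
\begin{proof}
Given $Y=y$, the point $\omega$ has density $\pi_y$. Hence $G$ has conditional density $\pi_y\circ r_y^{-1}$, which is a profile, and so is the average over $y$. Moreover, $\Pr\{G\le r\mid Y=y\}$ is the maximum of $\int_A\pi_y\,d\mu$ over sets with $\mu(A)\le r$. As $\pi_y(m,t)$ is nonincreasing in $t$, it suffices to consider sets $A=\{(m,t):t\le b(m,y)\}$. For these the integral is $\sum_m\E[\min\{p(m|X),b(m,y)\}\mid Y=y]$. Averaging over $y$ gives \eqref{eq:lp}.
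\end{proof}

\begin{fact}
\label{fact:br}
For $\eps\in(0,1)$ we have $s(2^{\BR^\eps})\ge1-\eps$. For $0<\delta<1-\eps$ we have $\LP^\eps\ge\BR^{\eps/(1-\delta)}-\log\frac1\delta$.
\end{fact}
\begin{proof}
The objective in \eqref{eq:lp} equals $\E\min\{1,b(M,Y)/p(M|X)\}$. The first claim follows by taking $b=2^cq$ and using the continuity of $s$. For the second, let $L=2^{\LP^\eps}$ and take an optimal $b$ for $s(L)$. We may assume that $b=Lq$ for a conditional distribution $q$. Then $\eps\ge1-s(L)\ge(1-\delta)\Pr\{p(M|X)>Lq(M|Y)/\delta\}$.
\end{proof}

The next two facts are proved in Appendix~\ref{sec:deferred}. The second is a conditional form of a standard consequence of the Berry--Esseen theorem; compare \cite[Lemma 47]{PPV10}.

\begin{fact}[Properties of $B_f$]
\label{fact:B}
Let $f,f'$ be profiles, let $G$ have density $f$, and let $K,L>0$ be real.
\begin{enumerate}
\item $B_f(K)=\E\exp(-v_f(f(G)U)/K)$. Hence $B_f$ is continuous and strictly increasing, and it is the distribution function of $H:=v_f(f(G)U)/Z$.
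\item $B_f(K)\ge\Pr\{G\le KUZ\}$.
\item $B_f(K)\ge\frac K{K+L}\,S_f(L)$.
\item $|B_f(K)-B_{f'}(K)|\le\sup_r|S_f(r)-S_{f'}(r)|$.
\end{enumerate}
\end{fact}

\begin{fact}[Anti-concentration]
\label{fact:anti}
Let $\Sigma$ be the sum of $\imath$ over $n$ independent copies of an instance. Let $W$ be $(M,Y)$, or $Y$, or a constant, and suppose that $\imath$ is not almost surely a function of $W$. There are a constant $C>0$ and an event $\mathrm{Good}$, determined by $W^n$ and of probability $1-O(1/n)$, on which
$$\E\big[2^{-|\Sigma-z|}\,\big|\,W^n\big]\le C/\sqrt n\qquad\text{for all real }z.$$
\end{fact}

\section{Proofs of our results}
\label{sec:proofs}

\begin{proofof}{Theorem~\ref{thm:main}}

\step{Converse:} Fix a protocol with $K$ messages. Let $b(m,y)$ be the sum over $k\in[K]$ of the probability that Bob outputs $m$ when he is run on input $y$ with the fixed message $k$. Then $\sum_mb(m,y)=K$, and the union bound gives $p_{\hat M|XY}(m|x,y)\le b(m,y)$. Therefore
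$$1-\tfrac12\|p_{XYM}-p_{XY\hat M}\|_1=\E\sum_m\min\{p(m|X),\,p_{\hat M|XY}(m|X,Y)\}\le s(K)=S_f(K).$$

\step{Achievability:} The shared randomness is a Poisson process of points $(\omega,\tau)$ in $\Omega\times(0,\infty)$ with intensity $d\mu\,d\tau$. Each point carries an independent uniform colour in $[K]$.

\step{Alice's operations:} Among the points with $\omega\in\cA_X$, Alice takes the point $(\omega^*,\tau^*)$ with the smallest $\tau$. She sends its colour.

\step{Bob's operations:} Among the points of that colour, Bob takes one with the largest score $f(r_Y(\omega))e^{-\tau}$. He outputs the first coordinate of its $\omega$. A largest score exists almost surely, since by \eqref{eq:area} only finitely many scores exceed any $u>0$.

\step{Error analysis:} Condition on $(X,Y)$. Since $\mu(\cA_X)=1$, the point $\omega^*$ is uniform on $\cA_X$, and $\tau^*$ is an independent exponential variable of mean one. Given Alice's point and its colour, the other points form a Poisson process with the original intensity restricted to the complement of $\cA_X\times(0,\tau^*]$, and their colours are independent and uniform.

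Suppose that Alice's point has score $u>0$. By \eqref{eq:area}, the number of other points of the same colour and with score at least $u$ is Poisson with mean at most $v_f(u)/K$. If there are none, Bob takes Alice's point. Her score is distributed as $f(G)U$, so he takes her point with probability at least
$$\E\exp\big(-v_f(f(G)U)/K\big)=B_f(K),$$
by Fact~\ref{fact:B}(1). The first coordinate of $\omega^*$ has the correct joint distribution with $(X,Y)$. The coupling inequality now bounds the error by $1-B_f(K)$.
\end{proofof}

\begin{proofof}{the inequalities in Theorem~\ref{thm:gap}}
The converse in Theorem~\ref{thm:main} gives $\Opt^\eps\ge\LP^\eps$. By Fact~\ref{fact:profile}, $2^{\LP^\eps}$ is the $(1-\eps)$-quantile of $\lceil G\rceil$. By Theorem~\ref{thm:main} and Fact~\ref{fact:B}(2), $2^{\Opt^\eps}$ is at most the $(1-\eps)$-quantile of $\lceil G/(UZ)\rceil$. Integrating the quantiles gives $\int_0^1\LP^\eps\,d\eps=\E\log\lceil G\rceil$ and
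$$\int_0^1\Opt^\eps\,d\eps\le\E\log\Big(\frac G{UZ}+1\Big)=(1+\gamma)\log e+\E\log(G+UZ).$$
The density of $G$ is nonincreasing, so $\E[G\mid\lceil G\rceil=j]\le j-\frac12$. Since $\E[UZ]=\frac12$, Jensen's inequality conditioned on $\lceil G\rceil$ gives $\E\log(G+UZ)\le\E\log\lceil G\rceil$.
\end{proofof}

\begin{proofof}{the inequalities in Theorem~\ref{thm:overhead}}
Let $L=2^{Q^\eps}$. Then $s(L)\ge1-\eps$, by definition or by Fact~\ref{fact:br}. Theorem~\ref{thm:main} and Fact~\ref{fact:B}(3) give $\Succ(K)\ge(1-\eps)K/(K+L)$. This is at least $1-\eps-\delta$ when $K\ge L(1-\eps-\delta)/\delta$. Taking $L=K$ in Fact~\ref{fact:B}(3) gives the second inequality.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:iid}}
Here $s$ and $\Succ$ refer to $n$ copies. Substituting $b(m^n,y^n)=2^r\,t(m^n,y^n)\,p(m^n|y^n)$ in \eqref{eq:lp} gives, for real $r$,
\begin{equation}
\label{eq:t}
s(2^r)=\max\Big\{\E\min\{1,t\,2^{r-\Sigma}\}\ :\ t=t(M^n,Y^n)\ge0,\ \E[t\mid Y^n]\le1\Big\}.
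\end{equation}
If $\imath$ is a function of $Y$, then $t=1$ is optimal by Jensen's inequality. In particular, if $V=0$, then $s(K)=\min\{1,K2^{-nI}\}$. Theorem~\ref{thm:main} and Fact~\ref{fact:B}(3) then give $(1-\eps)2^{nI}\le2^{\Opt^\eps}\le\lceil2^{nI}/\eps\rceil$, as required.

Assume now that $V>0$, which implies $I>0$. We claim that, uniformly in $r$,
\begin{equation}
\label{eq:gauss}
s(2^r)=\Phi\Big(\frac{r+\theta\log n-nI}{\sqrt{nV}}\Big)+O(n^{-1/2}).
\end{equation}

\step{The case $\theta=0$:} The choice $t=1$ gives $s(2^r)\ge\Pr\{\Sigma\le r\}$. If $\imath$ is not a function of $(M,Y)$, apply Fact~\ref{fact:anti} with $W=(M,Y)$. Otherwise $\imath$ is a function of $Y$ and $t=1$ is optimal, and we apply it with constant $W$. In both cases an optimal $t$ is a function of $W^n$ with $\E t\le1$, so
$$s(2^r)\le\Pr\{\Sigma\le r\}+O(1/n)+\E\big[\one_{\mathrm{Good}}\,t\,2^{-|\Sigma-r|}\big]\le\Pr\{\Sigma\le r\}+O(n^{-1/2}).$$

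\step{The case $\theta=1/2$:} Put $z=r+\frac12\log n$. From $\min\{1,t2^{r-\Sigma}\}\le\one\{\Sigma\le z\}+t/\sqrt n$ we get $s(2^r)\le\Pr\{\Sigma\le z\}+n^{-1/2}$. For the other direction, apply Fact~\ref{fact:anti} with $W=Y$, put $z'=z-\log C$, and take
$$t=2^{\Sigma-r}\,\one\{\Sigma\le z'\}\,\one_{\mathrm{Good}}.$$
This is a function of $(M^n,Y^n)$, and $\E[t\mid Y^n]\le2^{z'-r}C/\sqrt n=1$. Hence $s(2^r)\ge\Pr\{\Sigma\le z'\}-O(1/n)$.
\medskip

In both cases the Berry--Esseen theorem gives \eqref{eq:gauss}. By Theorem~\ref{thm:main} and Fact~\ref{fact:B}(2),
$$\E\,s(KUZ)\le\Succ(K)\le s(K).$$
Since $\Phi$ is Lipschitz and $\E|\log(UZ)|<\infty$, both bounds equal the right side of \eqref{eq:gauss} at $r=\log K$. The derivative of $\Phi$ at $\Phi^{-1}(1-\eps)$ is positive, so solving for $\log K$ gives the expansion.
\end{proofof}

\section{Optimality of the protocol for Task 1}
\label{sec:opt}

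We first describe the hard instances. Let $f$ be a profile with positive values $a=a_1>\dots>a_J$, taken on intervals of lengths $\ell_1,\dots,\ell_J$. Put $\ell=\sum_j\ell_j$ and assume $a\le1/2$. Choose $\alpha>0$ with $\alpha\le a_J$ and $\alpha\ell<1$, and an integer $N$. Put $\lambda=\alpha N$.

\step{The instance $\mathcal I(f,\alpha,N)$:} Let $(X_m,Y_m)$, $m\in[N]$, be independent pairs with $X_m\in\{0,1\}$ and
$$\Pr\{Y_m=a_j\}=\alpha\ell_j,\qquad\Pr\{Y_m=0\}=1-\alpha\ell,\qquad\Pr\{X_m=1\mid Y_m\}=Y_m .$$
Alice holds $X=(X_m)_m$ and Bob holds $Y=(Y_m)_m$. Given $(X,Y)$, the message $M$ is uniform on $\{m:X_m=1\}$, with $M=1$ if this set is empty. Then $M-X-Y$, and
\begin{equation}
\label{eq:marg}
\E X_m=\E Y_m=\alpha,\qquad\Pr\{Y_m>u\}=\alpha\,w_f(u)\quad\text{for }u>0.
\end{equation}

\begin{lemma}
\label{lem:lp}
The instance satisfies $|s(r)-S_f(r)|\le2/\sqrt\lambda$ for all $r>0$.
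\end{lemma}
\begin{proof}
We have
$$\E\sum_m\Big|p(m|X)-\frac{X_m}\lambda\Big|=\E\Big|1-\frac1\lambda\sum_mX_m\Big|\le\lambda^{-1/2}.$$
Replacing $p(m|X)$ by $X_m/\lambda$ therefore changes \eqref{eq:lp} by at most $\lambda^{-1/2}$. Given $Y$, the new objective is $\sum_mY_m\min\{1/\lambda,b(m,Y)\}$. It is maximized by spending the budget $r$ on the largest $Y_m$ first. The maximum is $\int_0^a\min\{r,\hat w(u)\}\,du$, where $\hat w(u):=\lambda^{-1}\sum_m\one\{Y_m>u\}$. Likewise, $S_f(r)=\int_0^a\min\{r,w_f(u)\}\,du$.

By \eqref{eq:marg}, $\hat w(u)$ has mean $w_f(u)$ and variance at most $w_f(u)/\lambda$. The expected difference of the two integrals is thus at most $\int_0^a\sqrt{w_f(u)/\lambda}\,du\le\sqrt{a/\lambda}$ in absolute value, by the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is the main step. Its proof uses the biased Fourier expansion \cite{OD14}, and the fact that weak coordinatewise correlation damps terms of high degree, which goes back to Witsenhausen \cite{Wit75}.

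\begin{lemma}[Linearization of decoders]
\label{lem:lin}
Let $g=g(Y)$ be any function with values in $[N]$. Define
$$F(X):=\Pr\{X_g=1\mid X\},\qquad h(m):=\frac1\alpha\,\E\big[Y_m\one\{g=m\}\big].$$
There is a function $\Delta$ of $X$ with $(\E\Delta^2)^{1/2}\le(1+\sqrt2)\,a$ such that
$$F(X)\le a+\max_m h(m)X_m+\Delta(X).$$
\end{lemma}
\begin{proof}
Let $R(X):=\E[X_g-Y_g\mid X]$. Since $Y_g\le a$, we have $F\le a+R$. Put $\sigma^2=\alpha(1-\alpha)$ and
$$\chi_m:=\frac{X_m-\alpha}\sigma,\qquad\xi_m:=\frac{Y_m-\alpha}\sigma,\qquad c_m:=\frac{Y_m(1-Y_m)}\sigma .$$
From $0\le Y_m\le a$ and $\E Y_m=\alpha$ we obtain
\begin{equation}
\label{eq:moments}
\E\xi_m=0,\qquad\E\xi_m^2\le\frac{a\alpha-\alpha^2}{\sigma^2}\le a,\qquad\E c_m^2\le\frac{a\,\E[Y_m(1-Y_m)]}{\sigma^2}\le a .
\end{equation}
For $T\subseteq[N]$, write $\chi_T=\prod_{m\in T}\chi_m$ and $\xi_T=\prod_{m\in T}\xi_m$. The $\chi_T$ form an orthonormal basis for functions of $X$, so $R=\sum_T\hat R(T)\chi_T$.

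Given $Y$, the index $g$ is fixed and the $X_m$ are independent. Also $\E[\chi_m\mid Y]=\xi_m$, $\E[X_m-Y_m\mid Y]=0$ and $\E[\chi_m(X_m-Y_m)\mid Y]=c_m$. Hence
\begin{equation}
\label{eq:fourier}
\hat R(T)=\E\big[\chi_T\,(X_g-Y_g)\big]=\sum_{m\in T}\E\big[\one\{g=m\}\,c_m\,\xi_{T\setminus\{m\}}\big].
\end{equation}

\step{Degree at least two:} Let $R_2:=\sum_{\#T\ge2}\hat R(T)\chi_T$, and define
$$D_m:=\sum_{T\ni m,\ \#T\ge2}\hat R(T)\,\xi_{T\setminus\{m\}}.$$
The variable $D_m$ is independent of $c_m$, and its summands are orthogonal. By \eqref{eq:fourier} and \eqref{eq:moments},
$$\E R_2^2=\E\sum_m\one\{g=m\}\,c_mD_m\le\Big(\sum_m\E c_m^2\;\E D_m^2\Big)^{1/2}\le\Big(\sum_{\#T\ge2}(\#T)\,a^{\#T}\hat R(T)^2\Big)^{1/2}.$$
The first inequality uses the fact that only one indicator is nonzero. Since $a\le1/2$, we have $da^d\le2a^2$ for all integers $d\ge2$. Thus $\E R_2^2\le(2a^2\,\E R_2^2)^{1/2}$, that is, $\E R_2^2\le2a^2$.

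\step{Degree at most one:} By \eqref{eq:fourier}, $\hat R(\emptyset)=0$ and $\hat R(\{m\})\chi_m=\beta_m(X_m-\alpha)$, where
$$\beta_m=\frac{\E[\one\{g=m\}\,Y_m(1-Y_m)]}{\alpha(1-\alpha)}.$$
Every nonzero value of $Y_m$ is at least $\alpha$, so $0\le\beta_m\le h(m)$. Writing $A_m:=h(m)X_m$, we get $R\le\sum_mA_m+R_2$.

\step{From the sum to the maximum:} The $A_m$ are independent and nonnegative, with $\sum_m\E A_m=\E Y_g\le a$. Let $\Gamma:=\sum_mA_m-\max_mA_m$. Then
$$\Gamma^2\le\sum_mA_m\Gamma\le\sum_{m\ne m'}A_mA_{m'},$$
so $\E\Gamma^2\le a^2$. The lemma follows with $\Delta:=\Gamma+R_2$.
\end{proof}

\begin{lemma}
\label{lem:upper}
For every $K\in\mathbb N$, the instance satisfies
$$\Succ(K)\le B_f(K)+4a\sqrt K+\Big(\frac{1+\alpha}{1-\alpha\ell}-1\Big)+e^{-\lambda}.$$
\end{lemma}
\begin{proof}
Under the target distribution, $X_M=1$ except with probability $(1-\alpha)^N\le e^{-\lambda}$. An optimal protocol therefore satisfies $\Succ(K)\le\Pr\{X_{\hat M}=1\}+e^{-\lambda}$. To bound this probability we may fix all the randomness of the protocol. Bob then outputs $g_k(Y)$ on message $k$, for some functions $g_1,\dots,g_K$.

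Apply Lemma~\ref{lem:lin} to each $g_k$, obtaining $F_k$, $h_k$ and $\Delta_k$. Put $h^*(m):=\max_kh_k(m)$. Alice's message is a function of $X$, and $\E\max_k\Delta_k\le(\sum_k\E\Delta_k^2)^{1/2}\le(1+\sqrt2)a\sqrt K$. Hence
\begin{equation}
\label{eq:reduce}
\Pr\{X_{\hat M}=1\}\le\E\max_kF_k(X)\le4a\sqrt K+\E\max_mh^*(m)X_m .
\end{equation}

\step{An ordering and a colouring:} List the elements as $m_1,m_2,\dots$ in nonincreasing order of $h^*$, and put $\vartheta_{m_i}:=(1-\alpha)^{i-1}$. The first element of the list that belongs to Alice's set is $m$ with probability $\alpha\vartheta_m$. Partition $[N]$ into classes $C_1,\dots,C_K$ such that $h^*=h_k$ on $C_k$. With a maximum over an empty class read as zero,
\begin{equation}
\label{eq:colour}
\E\max_mh^*(m)X_m=\sum_m\alpha\vartheta_mh^*(m)=\sum_k\E\sum_{m\in C_k}\vartheta_mY_m\one\{g_k=m\}\le\sum_k\E\max_{m\in C_k}\vartheta_mY_m .
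\end{equation}

\step{The best colouring:} For $0\le x\le\alpha\ell$ we have $1-x\ge e^{-x/(1-\alpha\ell)}$. By independence and \eqref{eq:marg},
$$\Pr\Big\{\max_{m\in C_k}\vartheta_mY_m>u\Big\}\le1-e^{-z_k(u)},\qquad z_k(u):=\frac1{1-\alpha\ell}\sum_{m\in C_k}\alpha\,w_f(u/\vartheta_m).$$
The function $w_f$ is nonincreasing and $\vartheta_{m_i}\le e^{-\alpha(i-1)}$. Comparing the terms with $i\ge2$ to the integral in \eqref{eq:area} gives
$$\sum_kz_k(u)\le\bar z(u):=\frac{\alpha w_f(u)+v_f(u)}{1-\alpha\ell}.$$
The map $z\mapsto1-e^{-z}$ is concave and increasing, and $z\mapsto K(1-e^{-z/K})$ is $1$-Lipschitz on $[0,\infty)$. The right side of \eqref{eq:colour} is therefore at most
$$K\int_0^\infty\big(1-e^{-\bar z(u)/K}\big)\,du\le B_f(K)+\int_0^\infty\big(\bar z(u)-v_f(u)\big)\,du=B_f(K)+\frac{1+\alpha}{1-\alpha\ell}-1 .$$
Combining this with \eqref{eq:reduce} proves the lemma.
\end{proof}

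\begin{proofof}{Theorem~\ref{thm:tight}}
For the first item, take $\mathcal I(f,\alpha,N)$ with $\alpha$ small enough and then any sufficiently large $N$. Lemma~\ref{lem:lp} gives the bound on $s$, and Lemma~\ref{lem:upper} gives the upper bound on $\Succ$. The lower bound follows from Theorem~\ref{thm:main} and Fact~\ref{fact:B}(4).

For the second item, let $Y$ be constant and $M=X$, where $\Pr\{X=j\}=S_f(j)-S_f(j-1)$ for $j\in[\lceil\ell\rceil]$. These probabilities are nonincreasing, so $s(K)=\Pr\{X\le K\}=S_f(K)$. Sending $\min\{X,K\}$ attains this value.
\end{proofof}

For an arbitrary profile $f$ and a large integer $L$, let $\mathcal I_L$ be an instance constructed as in the first item, for $f_L$ and $\eta=1/L$. By \eqref{eq:scale}, for each fixed $\kappa>0$ these instances satisfy
\begin{equation}
\label{eq:limit}
s(\kappa L)=S_f(\kappa)+o(1),\qquad\max_{K\le\kappa L}\Succ(K)\le B_f(\kappa)+o(1)\qquad(L\to\infty).
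\end{equation}

\begin{proofof}{optimality in Theorem~\ref{thm:overhead}}
For $f=\one_{(0,1]}$ we have $v_f(u)=\ln_+(1/u)$ and $B_f(\kappa)=\kappa/(\kappa+1)$. By \eqref{eq:limit}, $s(L)\to1$ while $\Succ(L)\le\frac12+o(1)$. Hence the factor $1/2$ is optimal.

Next, fix $\kappa<\kappa'<(1-\eps-\delta)/\delta$. For $0<\eps'<\eps$ and $D>1$, take
$$f=(1-\eps')\one_{(0,1]}+\frac{\eps'}D\,\one_{(0,D]},$$
which has height $c=1-\eps'+\eps'/D>1-\eps$. For $u\ge\eps'/D$ we have $v_f(u)=\ln_+(c/u)$, and so
$$B_f(\kappa')\le\frac{\kappa'\eps'}D+\frac{c\,\kappa'}{\kappa'+1}.$$
This is less than $1-\eps-\delta$ when $\eps'$ is close to $\eps$ and $D$ is large. By \eqref{eq:limit}, the instance $\mathcal I_L$ then has $\Opt^{\eps+\delta}>\log(\kappa'L)$ for all large $L$.

To bound $Q^\eps$, let $q(\cdot|y)$ be uniform on $\{m:y_m=c/L\}$, and arbitrary if this set is empty. Let $N\to\infty$ with $L$ and $\alpha$ fixed. The probability that $Y_M=c/L$ tends to $\Pr\{Y_1=c/L\mid X_1=1\}=c$. On this event, provided $X\ne0$,
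$$\frac{p(M|X)}{q(M|Y)}=\frac{\sum_m\one\{Y_m=c/L\}}{\sum_mX_m},$$
and the right side tends to $L$ in probability. As $c>1-\eps$, we may choose $N$ in $\mathcal I_L$ so large that $\BR^\eps\le\log(L+1)$. Fact~\ref{fact:br} then gives $\LP^\eps\le\log(L+1)$ as well. Finally, $\kappa'L\ge\kappa(L+1)$ for large $L$.
\end{proofof}

\begin{proofof}{optimality in Theorem~\ref{thm:gap}}

\step{Reduction to a profile:} Fix a profile $f$, and let $G$ and $H$ be as in Fact~\ref{fact:B}. In the notation $a,a_J,\ell$ used above,
\begin{equation}
\label{eq:sandwich}
G\ln\frac1U\le v_f(f(G)U)\le\ell\ln\frac a{a_JU}.
\end{equation}
The lower bound holds because $f(r)\ge f(G)$ for $r\le G$. In particular, $\log G$ and $\log H$ are integrable.

Define $x_\eps$ and $y_\eps$ by $S_f(x_\eps)=B_f(y_\eps)=1-\eps$. Applying \eqref{eq:limit} with $\kappa>x_\eps$ and with $\kappa<y_\eps$ shows that, along the instances $\mathcal I_L$,
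$$\liminf_{L\to\infty}\big(\Opt^\eps-\LP^\eps\big)\ge\log y_\eps-\log x_\eps\qquad\text{for every }\eps\in(0,1).$$
The gaps are nonnegative, so Fatou's lemma applies. The supremum in the theorem is thus at least
\begin{equation}
\label{eq:sup}
\E\log H-\E\log G=\Big(\gamma+\E\ln\frac{v_f(f(G)U)}G\Big)\log e .
\end{equation}

\step{A profile with many scales:} Fix $\beta>1$. Let $f=c$ on $(0,1]$, let $f=c\beta^{-j}$ on $(\beta^{j-1},\beta^j]$ for $j\in[d]$, and let $f=0$ elsewhere, where $c$ normalizes the density. Then $f(r)\le c/r$ everywhere, and $f(r)\ge c/(\beta r)$ on $(1,\beta^d]$. Put $z:=G/(\beta U)$. Whenever $1\le z\le\beta^d$,
$$v_f(f(G)U)\ge\int_1^z\ln\frac zr\,dr=z-1-\ln z .$$
The $d$ intervals $(\beta^{j-1},\beta^j]$ have equal mass, and $c\to0$ as $d\to\infty$. Hence $\Pr\{C\le z\le\beta^d\}\to1$ for every fixed $C$. With probability tending to one we therefore have $v_f(f(G)U)\ge z/\beta=G/(\beta^2U)$.

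On the remaining event we use the lower bound in \eqref{eq:sandwich}. Since $\ln U$ and $\ln\ln(1/U)$ are integrable,
$$\liminf_{d\to\infty}\E\ln\frac{v_f(f(G)U)}G\ge\E\ln\frac1{\beta^2U}=1-2\ln\beta .$$
Substituting in \eqref{eq:sup} and letting $\beta\to1$ gives $(1+\gamma)\log e$.
\end{proofof}

\appendix
\section{Deferred proofs}
\label{sec:deferred}

\begin{proofof}{Fact~\ref{fact:B}}
Let $\tau:=\ln(1/U)$. The pair $(G,\tau)$ has density $\varphi_f(r,\tau):=f(r)e^{-\tau}$ on $(0,\infty)^2$. For any measurable $\varphi:(0,\infty)^2\to[0,\infty)$, define
$$\rho_\varphi(\zeta):=\big|\{\zeta':\varphi(\zeta')\ge\varphi(\zeta)\}\big|\in[0,\infty].$$
We claim that
\begin{equation}
\label{eq:score}
\E\exp\big(-\rho_\varphi(G,\tau)/K\big)\le B_f(K),\qquad\text{with equality for }\varphi=\varphi_f .
\end{equation}
The set $\{\rho_\varphi\le t\}$ is an increasing union of superlevel sets of $\varphi$, each of area at most $t$, so its area is at most $t$. For any set $A$ of area $v$, it follows that
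$$\int_Ae^{-\rho_\varphi/K}=\int_0^\infty\big|A\cap\{\rho_\varphi\le t\}\big|\,\frac{e^{-t/K}}K\,dt\le\int_0^\infty\min\{v,t\}\,\frac{e^{-t/K}}K\,dt=K(1-e^{-v/K}).$$
Take $A=\{\varphi_f\ge u\}$, which has area $v_f(u)$, and integrate over $u>0$. This gives the inequality in \eqref{eq:score}.

If $f$ has height $a$, then $v_f$ decreases continuously and strictly from $\infty$ to $0$ on $(0,a]$. For $\varphi=\varphi_f$, the set $\{\rho_\varphi\le t\}$ is therefore a superlevel set of $\varphi_f$ of area exactly $t$. It contains $A$ or is contained in it, so equality holds. This proves \eqref{eq:score}, from which we derive the four items.

\begin{enumerate}
\item We have $\rho_{\varphi_f}(G,\tau)=v_f(f(G)U)$, which is almost surely positive and finite. Also $\Pr\{Z\ge v/K\}=e^{-v/K}$.
\item For $\varphi(r,\tau)=e^{-\tau}/r$ we have $\rho_\varphi(r,\tau)=re^\tau$. The left side of \eqref{eq:score} is $\E e^{-G/(KU)}=\Pr\{G\le KUZ\}$.
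\item For $\varphi(r,\tau)=e^{-\tau}\one\{r\le L\}$ we have $\rho_\varphi=L\tau$ if $r\le L$, and $\rho_\varphi=\infty$ otherwise. The left side is $S_f(L)\,\E e^{-L\tau/K}=S_f(L)\,K/(K+L)$.
\item The function $\psi(r):=\E\exp(-\rho_{\varphi_f}(r,\tau)/K)$ is nonincreasing with values in $[0,1]$. It is thus an average of indicators of initial intervals. Applying \eqref{eq:score} to the profile $f'$ with $\varphi=\varphi_f$ gives
$$B_{f'}(K)\ge\int f'\psi\ge\int f\psi-\sup_r|S_f(r)-S_{f'}(r)|.$$
Here $\int f\psi=B_f(K)$. Exchanging $f$ and $f'$ gives the other direction.
\end{enumerate}
\end{proofof}

\begin{proofof}{Fact~\ref{fact:anti}}
By assumption, $V_0:=\E\,\mathrm{Var}(\imath\mid W)>0$. Given $W^n$, the summands of $\Sigma$ are independent and uniformly bounded. The variance $\mathrm{Var}(\Sigma\mid W^n)$ is itself a sum of $n$ bounded i.i.d. variables with mean $V_0$. Let $\mathrm{Good}$ be the event that it is at least $nV_0/2$. By Chebyshev's inequality, this event has probability $1-O(1/n)$.

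On $\mathrm{Good}$, the Berry--Esseen theorem for independent summands shows that the conditional distribution function of $\Sigma$ is uniformly within $O(n^{-1/2})$ of that of a normal variable with variance at least $nV_0/2$. Every interval of length one therefore has conditional probability $O(n^{-1/2})$, with a constant depending only on the instance. Summing over the intervals $(z+j,z+j+1]$, $j\in\mathbb Z$, with geometrically decreasing weights proves the claim.
\end{proofof}

\end{document}
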